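# Sharp Accuracy Limits of Discreteness-Promoting Regularization with Local Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately discreteness-promoting regularization designs switching signals when its non-convex problems are solved only locally. We consider a linear switched system sampled exactly on $K$ steps, and $s$ warm-started local solves with increasing regularization weights. For the regularizer $u(1-u)$ and the best choice of weights, the worst-case excess cost over the best switching sequence on the grid is of order $s(K^{1/s}-1)/K^2$. The worst case is taken over systems with bounded data and over the local minimizers returned, and the lower bound is proved for $K$ a large power of four. Thus one weight gives order $1$, and $s$ weights give order $2-1/s$. No increasing schedule guarantees a rate better than $K^{-2}\log K$. For fixed $s$, the exponent is the same for every separable, strongly concave, analytic regularizer. The lower bounds come from a five-dimensional two-mode system whose relaxed cost is convex.

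## I. INTRODUCTION

In this paper, we study the accuracy of a penalty method for finite-horizon control of linear switched systems. A switching signal can be written as a one-hot control and relaxed to the simplex [2]. Nagahara, Ikeda, and Hoshimoto [1] add a non-convex regularizer and prove that, in continuous time, every global minimizer is an optimal switching signal, whatever the regularization weight. They then discretize time, choose one weight by trial and error, and suggest solvers such as difference-of-convex programming. They leave the choice of the regularizer to future work.

Such solvers are local, so the theorem in [1] does not cover their output. For a two-mode version of the same penalty, it was observed numerically in [3] that a larger weight gives a worse cost. Exact penalty theorems in finite dimensions also concern global minimizers [4], [5]. The usual remedy is *continuation*, in which the weight is raised gradually and each solve starts from the previous solution. It was proposed as a heuristic for binary optimal control in [6], and it is known in topology optimization that continuation can miss the optimum [7]. We know of no earlier bound on its error in terms of the sampling period $h=1/K$. The standard method with such a bound is sum-up rounding, whose guarantee for the state, and hence for the cost, is $O(h)$ [8].

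We give matching upper and lower bounds for continuation. For the quadratic regularizer used in the examples of [1], the best guarantee obtainable from $s$ local solves is of order
$$
s\,(K^{1/s}-1)/K^2, \tag{1}
$$
uniformly in $s$, when $K$ is a large power of four. A single weight therefore gives order $h$, and two weights give $h^{3/2}$. About $\log K$ weights give $h^2\log(1/h)$, and more weights do not improve this order. For fixed $s$, no other separable, strongly concave, analytic regularizer changes the exponent.

These bounds are worst-case over the local minimizers that a solver may return. The logarithm also appears without an unfavorable choice. In our example, with a semidefinite terminal weight and sufficiently small increments of the regularization weight, *every* solver that follows descent paths undergoes the same period-doubling cascade and loses this factor. The grid is not the cause, since it carries a switching sequence within $O(h^2)$ of the relaxed optimum.

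### Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $e_i$ is a canonical vector, and $\mathbf 1$ is the all-ones vector. Time steps are indexed by $k=0,\dots,K-1$, cyclically in Section IV. For $L$ dividing $K$, let $S_L$ be the set of steps divisible by $L$, let $\mathbf 1_L$ be its indicator vector, and let $|k|_L$ be the distance from $k$ to $L\mathbb Z$.

## II. MATHEMATICAL FORMULATION

We consider the system
$$
\dot x(t)=\sum_{i=1}^N u_i(t)A_ix(t),\qquad x(0)=\xi,\qquad t\in[0,1].
$$
On $[kh,(k+1)h)$, the control has a constant value $u[k]$ in the simplex $\mathcal U=\operatorname{conv}\{e_1,\dots,e_N\}$. The cost is $J(u)=x(1)^\top Qx(1)$. A control is *one-hot* if every $u[k]$ is a vertex of $\mathcal U$.

**Problem 1.** Minimize $J$ over the one-hot controls. We denote the minimum by $J^*$.

**Problem 2.** For a weight $\lambda>0$, minimize over $\mathcal U^K$
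$$
J_\lambda(u)=J(u)+\lambda\Omega(u),\qquad \Omega(u)=h\sum_{k}\sum_{i}\psi_i(u_i[k]).
$$

We make the following assumption throughout.

**Assumption 1.** Each $\psi_i$ is continuous on $[0,1]$ and real analytic on $(0,1)$. Moreover, $\psi_i(0)=\psi_i(1)=0$ and $\psi_i''\le-\kappa$ for some $\kappa>0$.

Examples are the *quadratic regularizer* $u(1-u)$, the $L^p$ regularizer $u^p-u$ with $0<p<1$, and the entropy $-u\ln u$.

A *schedule* of length $s$ is a sequence $0=\lambda_0<\lambda_1<\dots<\lambda_s$. A *run* is a sequence $u^0,\dots,u^s$ such that:

1. $u^0$ minimizes $J$ over $\mathcal U^K$.
2. For $j\ge1$, $u^j$ is a local minimizer of $J_{\lambda_j}$, and $J_{\lambda_j}(u^j)\le J_{\lambda_j}(u^{j-1})$.

It is a *descent run* if each $u^{j-1}$ is joined to $u^j$ by a *descent path*, that is, a continuous path in $\mathcal U^K$ along which $J_{\lambda_j}$ does not increase. The *loss* of a run is $J(u^s)-J^*$ if $u^s$ is one-hot, and $+\infty$ otherwise.

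For a fixed regularizer, define
$$
\mathcal L(s,K)=\inf_{\text{schedules of length }s}\ \sup_{\text{systems}}\ \sup_{\text{runs}}\ \text{loss}.
$$
Here the systems have two modes, any dimension, $Q\succ0$, and $\|A_i\|,\|Q\|,\|\xi\|\le5$.

We integrate the state exactly, whereas [1] uses the Euler method. The Euler model can lose order $h$ even if it is solved globally. To see this, take $A_1=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $A_2=\frac h4I$, $Q=I$, and $\|\xi\|=1$. An Euler step multiplies $\|x\|^2$ by $1+h^2$ in mode 1, and by the smaller number $(1+h^2/4)^2$ in mode 2. The best one-hot control of that model therefore uses only mode 2. Its true cost is $e^{h/2}$, while $J^*=1$.

## III. UPPER BOUND FOR CONTINUATION

In this section, constants depend only on $N$, the regularizer, and bounds on $\|A_i\|$, $\|Q\|$, and $\|\xi\|$. First, we count the fractional steps of a local minimizer. The proof uses Goh's change of variables [9].

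**Lemma 1.** There is $C_1$ such that a local minimizer of $J_\lambda$ has at most $N^2C_1h/\lambda$ steps that are not one-hot, and none if $\lambda>C_1h$.

*Proof.* Let $u$ be a local minimizer and put $A(t)=\sum_iu_i(t)A_i$. Fix $i\ne i'$, put $B=A_i-A_{i'}$, and let $\mathcal I$ be the set of steps at which $u_i[k]$ and $u_{i'}[k]$ are both positive. Every fractional step belongs to such a set.

A step in $\mathcal I$ can be moved by $\pm\epsilon(e_i-e_{i'})$. Each moved step contributes at most $-2\kappa\lambda h$ to the second derivative of $\lambda\Omega$ at $\epsilon=0$.

Suppose that $\dot\zeta=\tilde A_\epsilon(t)\zeta$, $\zeta(0)=\xi$, and $\tilde A_0=A$. Put $\alpha_p=\int_0^1\|\partial_\epsilon^p\tilde A_\epsilon\|\,dt$ at $\epsilon=0$. Differentiating the equation twice and applying Gronwall's inequality gives
$$
\bigl|\partial_\epsilon^2\bigl(\zeta(1)^\top Q\zeta(1)\bigr)\bigr|\le C(\alpha_1^2+\alpha_2)\quad\text{at }\epsilon=0.
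$$
If we move one step, then $\alpha_1\le Ch$ and $\alpha_2=0$. Since $\partial_\epsilon^2J_\lambda\ge0$, a nonempty $\mathcal I$ requires $\lambda\le C_1h$.

Next, move two steps $k<l$ of $\mathcal I$ in opposite directions. Let $b(t)$ be $1$ on step $k$, $-1$ on step $l$, and $0$ elsewhere, and put $y(t)=\int_0^tb$. The variable $\zeta=e^{-\epsilon yB}x$ satisfies $\zeta(1)=x(1)$ and has coefficient matrix
$$
\tilde A_\epsilon=e^{-\epsilon yB}Ae^{\epsilon yB}.
$$
Since $0\le y\le h$ and $\int_0^1y=(l-k)h^2\le h$, we have $\alpha_1^2+\alpha_2\le C(l-k)h^3$. Hence $\lambda\le C_1(l-k)h^2$, after enlarging $C_1$.

A nonempty $\mathcal I$ thus has at most $1+C_1h/\lambda\le2C_1h/\lambda$ elements. Summing over the pairs $\{i,i'\}$ proves the lemma. ∎

**Theorem 1.** Let $K\ge2$, $s\ge1$, and $\lambda_j=2C_1h^2K^{j/s}$ for $j=1,\dots,s$. Every run ends at a one-hot control, and
$$
J(u^s)\le J(u^0)+C\,s(K^{1/s}-1)/K^2 .
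$$
In particular, its loss is at most $C$ times (1).

*Proof.* By Lemma 1, $u^s$ is one-hot and $\Omega(u^j)\le Ch^2/\lambda_j$ for $j\ge1$. Also,
$$
J_{\lambda_j}(u^j)\le J_{\lambda_{j-1}}(u^{j-1})+(\lambda_j-\lambda_{j-1})\Omega(u^{j-1}).
$$
Summing over $j$ gives
$$
J(u^s)\le J(u^0)+C\lambda_1+Ch^2\sum_{j=2}^s\Bigl(\frac{\lambda_j}{\lambda_{j-1}}-1\Bigr).
$$
The bound follows from $K^{1/s}\le1+s(K^{1/s}-1)$ and $s(K^{1/s}-1)\ge\ln K$. Finally, $J(u^0)\le J^*$. ∎

The displayed bound in Theorem 1 does not use the optimality of $u^0$, so it holds from any relaxed starting control.

## IV. LOWER BOUNDS FOR CONTINUATION

In this section, $K\ge4$ is a power of four and $L\le K$ is a power of two.

### A. A two-mode system

Put $v=u_1-u_2\in[-1,1]$ and $w=v-\frac13$. Consider
$$
\begin{gathered}
\dot x_1=0,\qquad \dot x_2=wx_1,\qquad \dot x_3=x_2,\qquad \dot x_4=x_3,\\
\dot x_5=w\bigl(\tfrac{13}6x_2-x_3+2x_4\bigr),
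\end{gathered}\tag{2}
$$
with $\xi=e_1+e_5$ and $Q=e_5e_5^\top$. The modes correspond to $w=\frac23$ and $w=-\frac43$, and both matrices have norm below $5$. We make $Q$ positive definite in Section IV-D.

Integration gives
$$
x_5(1)=1+\int_0^1\!\!\int_0^1\Bigl(\frac{13}{12}-\frac{|t-t'|(1-|t-t'|)}2\Bigr)w(t)w(t')\,dt\,dt'. \tag{3}
$$
Up to an additive constant, this is the Bernoulli kernel familiar from periodic $L^2$ discrepancy. We now regard $v$ and $w$ as vectors indexed by steps. Integrating (3) over pairs of steps yields
$$
J=g^2,\qquad g=1+h^3E(v),\qquad E(v)=w^\top Hw,\qquad H=\Gamma-\tfrac16I,
$$
where
$$
\Gamma_{kl}=\frac{13K}{12}+\frac1{12K}-\frac{|k-l|(K-|k-l|)}{2K}.
$$

The matrix $\Gamma$ is circulant, has positive entries, and has row sums $K^2+\frac16$. If $d$ has mean $\bar d$ and $\phi=\Gamma d$, then
$$
2\phi_k-\phi_{k-1}-\phi_{k+1}=d_k-\bar d. \tag{4}
$$
This equation and the row sums determine $\phi$. For $\bar d=0$, summation by parts gives
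$$
d^\top\Gamma d=\sum_k(\phi_{k+1}-\phi_k)^2. \tag{5}
$$

For $L<K$, put $\chi_L=\mathbf 1_L-2\cdot\mathbf 1_{2L}$, which alternates in sign on $S_L$. From (4) we obtain
$$
(\Gamma\mathbf 1_L)_k=\gamma_L-\frac{|k|_L(L-|k|_L)}{2L},\qquad
(\Gamma\chi_L)_k=\frac{|k|_{2L}}2-\frac L4, \tag{6}
$$
where $\gamma_L=\frac{K^2}L+\frac L{12}+\frac1{12L}$.

The principal submatrix of $\Gamma$ on $S_L$ is a constant matrix plus $L$ times the matrix $\Gamma$ for $K/L$ steps. By (4), its eigenvalues are $\gamma_L$ and
$$
\frac L{4\sin^2(\pi iL/K)},\qquad 0<i<K/L. \tag{7}
$$
All are at least $L/4$. For $L<K$, the eigenvalue $L/4$ is simple, with eigenvector $\chi_L$.

Taking $L=1$ shows that $H\succeq\Gamma/3\succ0$. Hence $J$ is strictly convex, and every run starts at $v=\frac13\mathbf 1$. Together with (3), this also gives $1\le g\le3$.

For comparison, let $\hat v$ consist of a $1$ followed by repetitions of $(1,-1,1)$. Then $\hat v-\frac13\mathbf 1=d+\frac23\mathbf 1_K$, where $d$ has mean zero. By (4), $\Gamma d$ equals $\frac29(1-h)$, lowered by $\frac23$ wherever $\hat v=-1$. It follows that
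$$
E(\hat v)=\frac{17K+2-7/K}{27}\le\frac{2K}3. \tag{8}
$$
A run ending at $v$ therefore satisfies
$$
\text{loss}\ge2h^3\bigl(E(v)-\tfrac23K\bigr). \tag{9}
$$

To rescale Problem 2, put
$$
P(a)=\psi_1\bigl(\tfrac{1+a}2\bigr)+\psi_2\bigl(\tfrac{1-a}2\bigr),\qquad \Pi(v)=\sum_kP(v_k),\qquad \mu=\frac\lambda{2h^2}.
$$
Then $P''\le-\kappa/2$, and minimizing $J_\lambda$ is the same as minimizing
$$
F_\mu=\frac{J_\lambda-1}{2h^3}=E+\frac{h^3}2E^2+\mu\Pi .
$$
Its partial derivatives are $\partial_kF_\mu=2g(Hw)_k+\mu P'(v_k)$, and it is invariant under cyclic shifts of $v$.

We call step $k$ *locked* if $v_k=\pm1$ and $v_k\,\partial_kF_\mu<0$, where $P'(\pm1)$ may be infinite. This sign persists at nearby points and weights. Consequently, if all steps outside a set $S$ are locked at $v$, then:

- Nearby local minimizers, for nearby weights, agree with $v$ outside $S$.
- The point $v$ is a strict local minimizer as soon as it is one with respect to the steps in $S$.

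### B. Small increments and period doubling

In this subsection the regularizer is quadratic, so $P(a)=(1-a^2)/2$. Then
$$
\nabla F_\mu=2g(\Phi-\nu v),\qquad \Phi=\Gamma w+\tfrac1{18}\mathbf 1,\qquad \nu=\frac16+\frac\mu{2g}. \tag{10}
$$

Put $\theta_L=(-1)^{\log_2L}$ and define
$$
z_1=\tfrac13\mathbf 1,\qquad z_{2L}=z_L+\tfrac23\theta_L\chi_L,\qquad z_L(a)=z_L+\theta_L(a-\tfrac13)\mathbf 1_L .
$$
The vector $z_L(a)$ is $L$-periodic. It equals $\theta_La$ on $S_L$ and $\pm1$ elsewhere.

Let $T_1=0$ and $T_{2L}(k)=|k|_{2L}-T_L(k)$. By induction, $0\le T_L(k)\le|k|_L$, with equality on the right when $|k|_L=L/2$. A second induction, using (6), shows that at $z_L(a)$
$$
\begin{aligned}
\theta_L\Phi_k&=\tfrac L{18}+(a-\tfrac13)\gamma_L-D_k,\\
D_k&=\tfrac13T_L(k)+(a-\tfrac13)\frac{|k|_L(L-|k|_L)}{2L}.
\end{aligned}\tag{11}
$$
Thus $\Phi=\nu v$ on $S_L$ exactly when
$$
a=a_L(\nu):=\frac{\gamma_L-L/6}{3(\gamma_L-\nu)}.
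$$

We define a curve of pairs $(\nu,v)$ by joining two pieces for each $L=1,2,\dots,K/2$:

- *Slide $L$:* $v=z_L(a_L(\nu))$, with $\max\{\frac L8,\frac16\}\le\nu\le\frac L4$.
- *Split $L$:* $\nu=\frac L4$ and $v=z_L(a)+\theta_L\tau\chi_L$, with $a=a_L(\frac L4)$ and $0\le\tau\le1-a$.

On these pieces $0<a<\frac12$, because $\gamma_L\ge4L$. By (6), $\Phi=\nu v$ holds on $S_L$ throughout the split. The split ends at $z_{2L}(1-2a)$. Stationarity on $S_{2L}$ forces $1-2a=a_{2L}(L/4)$, so the pieces join.

Slide $K$ is $v=z_K(a_K(\nu))$ for $\frac K8\le\nu\le\nu^*$. Here $\nu^*=\frac23\gamma_K+\frac K{18}<\gamma_K$ solves $a_K(\nu^*)=1$. For $\nu\ge\nu^*$, we set $v=z_K(1)$.

The *level* of a point of the curve is the $L<K$ with $L/8<\nu\le L/4$, or $K$ if $\nu>K/8$.

**Lemma 2.** The weight $\mu=2g(\nu-\frac16)$ parametrizes the curve continuously as $v(\mu)$, $\mu\ge0$, and the following hold.

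1. $v(\mu)$ is a strict local minimizer of $F_\mu$. At level $L$, all steps outside $S_L$ are locked.
2. $F_\mu(v(\mu'))$ is nonincreasing in $\mu'\in[0,\mu]$.
3. $z_L=v(\mu)$ for some $\mu\in[(L-1)/3,L]$.
4. If $v(\mu)$ is one-hot, then $\mu\ge K$, $v(\mu)=z_K(1)$, and
$$
E(z_K(1))=\frac{K\log_2K}9+\frac{11K+1/K}{27}. \tag{12}
$$

*Proof.* Until $v$ reaches $z_K(1)$, $\Pi$ decreases strictly along the curve. On the moving steps, $Hw=\Phi-v/6=(\nu-\frac16)v$. Hence $dE=-2(\nu-\frac16)\,d\Pi$ along the curve. Thus $g$ is nondecreasing, and strictly increasing on splits, so $\mu$ increases strictly from $0$ to $\infty$. At $v(\mu')$ we have
$$
dF_\mu=g\,dE+\mu\,d\Pi=(\mu-\mu')\,d\Pi,
$$
which proves 2).

For 1), consider slide $L$ and $k\notin S_L$, where $\theta_L\Phi_k=\nu a-D_k$. The function $t/3+(a-\frac13)t(L-t)/(2L)$ increases strictly on $[0,L/2]$. Therefore
$$
D_k\le(1+a)L/8\le(1+a)\nu ,
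$$
and both inequalities are equalities only if $|k|_L=L/2$ and $\nu=L/8$.

Also $D_k>-(1-a)\nu$. Indeed, $D_k\ge-(\frac13-a)L/8$ if $a\le\frac13$, and $D_k>0$ if $a>\frac13$. Apart from the equality case, we conclude that $|\Phi_k|<\nu$, so step $k$ is locked. For $k\notin S_L$, this strict inequality holds at both ends of split $L$, and hence along it. For $\nu>\nu^*$, all steps are locked.

If $\Phi=\nu v$ on $S_L$ and $d$ is supported on $S_L$, expansion gives
$$
F_\mu(v+d)-F_\mu(v)=g\,d^\top(\Gamma-\nu I)d+\frac{h^3}2\bigl(E(v+d)-E(v)\bigr)^2. \tag{13}
$$
Take a point of level $L$ with $\nu\le\nu^*$, and $d\ne0$. By (7) and $\nu^*<\gamma_K$, the first term is positive unless $L<K$, $\nu=L/4$, and $d$ is parallel to $\chi_L$. In that case the first term is zero. The second is then positive for small $d$, since $E$ is a nonconstant polynomial on that line. This proves 1).

The point $z_L$ occurs at $\nu=L/6$, where $\mu=g(L-1)/3$. This proves 3).

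A one-hot point requires $\nu\ge\nu^*$, so $\mu\ge2\nu^*-\frac13\ge K$. At $z_L$, the vector $Hw$ equals $\theta_L(L-1)/18$ on $S_L$. Hence
$$
\begin{aligned}
E(z_{2L})-E(z_L)&=\tfrac49\,\tfrac KL\bigl(\tfrac L4-\tfrac16\bigr),\\
E(z_K(1))-E(z_K)&=\tfrac2{27}(K-1)+\tfrac49\bigl(\gamma_K-\tfrac16\bigr).
\end{aligned}
$$
Summing these increments gives (12). ∎

Next, we show that no other branch of local minimizers leaves the curve.

**Lemma 3.** Let $\bar\mu\ge0$. If $\mu\ge0$, $v$ is a local minimizer of $F_\mu$, and $(\mu,v)$ is sufficiently close to $(\bar\mu,v(\bar\mu))$, then $v$ is a cyclic shift of $v(\mu)$.

*Proof.* Define $\nu$ by (10). It suffices to show that $(\nu,v)$ lies on the curve after a shift. Let $L$ be the level of $v(\bar\mu)$. By Lemma 2, $v=z_L$ outside $S_L$.

If $L=K$, then $v=z_K(a)$ with $a>0$. The first-order condition gives $a=a_K(\nu)$ if $a<1$, and $\nu\ge\nu^*$ if $a=1$. Both cases lie on the curve.

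Let $L<K$. Let $v'$ be the shift of $v$ by $2L$, and put $d=v'-v$. Both points are local minimizers with the same $\nu$. Adding their first-order inequalities gives $d^\top(\Gamma-\nu I)d\le0$. The vector $d$ is supported on $S_L$ and orthogonal to $\chi_L$. By closeness, $\nu$ is below the second smallest eigenvalue of $\Gamma$ on $S_L$, so $d=0$.

Thus $v=z_L(a)+\theta_L\tau\chi_L$. After a shift by $L$ if necessary, $\tau\ge0$. By closeness, $|a-\tau|<1$.

If $a+\tau<1$, stationarity on $S_L$ gives $a=a_L(\nu)$ and $\tau(L/4-\nu)=0$. The case $\tau=0$, $\nu>L/4$ is impossible. Indeed, for $d=t\chi_L$, the first term of (13) is then a negative multiple of $t^2$, and the second is $O(t^4)$. So the point lies on slide $L$ or split $L$.

If $a+\tau=1$, stationarity on $S_{2L}$ gives $v=z_{2L}(a')$ with $a'=a_{2L}(\nu)$. By (11), the first-order condition at step $L$ reads $(1+a')(L/4-\nu)\le0$. Hence $\nu\ge L/4$, and the point lies on slide $2L$. ∎

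**Theorem 2.** Consider (2) with $Q=e_5e_5^\top$ and the quadratic regularizer. For each power of four $K\ge4$, there is $\delta>0$ with the following property. If $\lambda_j-\lambda_{j-1}\le\delta$ for all $j$, then *every* descent run has loss at least
$$
\frac{2(\log_2K-3)}{9K^2}.
$$

*Proof.* Fix $\bar\mu$. Choose a small ball around $v(\bar\mu)$, relative to $[-1,1]^K$, within the neighborhood given by Lemma 3. By strict minimality, we may assume that $F_{\bar\mu}>F_{\bar\mu}(v(\bar\mu))$ on its boundary.

For $\mu,\mu'$ near $\bar\mu$, the point $v(\mu)$ lies in the ball, and $F_{\mu'}$ is larger on the boundary than at $v(\mu)$. A descent path for $F_{\mu'}$ from $v(\mu)$ therefore stays in the ball. By Lemma 3, a local minimizer at its end is a shift of $v(\mu')$.

By compactness, one bound on $\mu'-\mu$ suffices for all $\mu$ up to the weight at which the curve reaches $z_K(1)$. For larger weights, $z_K(1)$ remains a strict local minimizer, so no descent path leaves it. By induction and shift invariance, every iterate is a shift of $v(\mu_j)$, where $\mu_j=\lambda_j/(2h^2)$. If the last iterate is one-hot, (9) and (12) give the bound. Otherwise the loss is infinite. ∎

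### C. Large increments

We return to a general regularizer and show that multiplying the weight by a large factor $\rho$ can cost order $\rho h^2$.

We may assume that $P'(\frac13)<0$. Otherwise $P'(-\frac13)>0$, and exchanging the two modes in (2) replaces $P(a)$ by $P(-a)$. Below, $C_0\ge4$ is a sufficiently large constant depending only on the regularizer, and $L$ is a power of four.

A *pattern of period $L$ and depth $W$* is an $L$-periodic vector $z$ of mean $\frac13$ such that:

- $z=\frac13$ on $S_L$, and $z=\pm1$ elsewhere.
- The vector $\phi=\Gamma(z-\frac13\mathbf 1)$ satisfies $\phi_0-W\le\phi_k\le\phi_0$ for all $k$.

Since $\phi$ has mean zero, $0\le\phi_0\le W$ and $\phi_k\ge-W$. By (11), $z_L$ is a pattern of depth $L/6$, and $z_1$ has depth $0$.

We write $z(a)=z+(a-\frac13)\mathbf 1_L$ and call $a$ *small* if $\frac13\le a\le\frac13+\frac L{3K}$. Since $H(z-\frac13\mathbf 1)=\phi_0\ge0$ on $S_L$, we have
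$$
E(z(a))\ge E(z)\qquad\text{for }a\ge\tfrac13. \tag{14}
$$

**Lemma 4.** Let $z$ be a pattern of period $L$ and depth $W$, and let $\mu>0$ satisfy $\mu\ge C_0W$.

1. If $C_0\mu\le L$ and $a$ is small, a descent path leads from $z(a)$ to a strict local minimizer $z(a')$ of $F_\mu$ with $a'$ small.
2. If $L=K$ and $\frac13\le a<1$, such a path exists with $\frac13<a'\le1$.

*Proof.* At $z(a)$, all partial derivatives on $S_L$ equal
$$
p(a)=2g\bigl[\phi_0+(a-\tfrac13)(\gamma_L-\tfrac16)\bigr]+\mu P'(a).
$$
In particular, $p(\frac13)\le6W+\mu P'(\frac13)<0$.

In case 1), we use $\gamma_L-\frac16\ge K^2/L$ to get
$$
p\bigl(\tfrac13+\tfrac L{3K}\bigr)\ge\tfrac23K-\mu|P'(\tfrac23)|>0.
$$
For small $a$, the eigenvalues of the Hessian of $F_\mu$ on $S_L$ are at least $L/6-\mu\max_{[1/3,2/3]}|P''|>0$. Thus $p$ is increasing on the interval of small values and has a zero $a'>\frac13$ there. The segment to $z(a')$ is a descent path, and $z(a')$ is a strict local minimizer with respect to $S_L$.

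In case 2), $F_\mu(z(a))$ is continuous on $[\frac13,1]$, analytic on $[\frac13,1)$, and decreasing at $\frac13$. Following it downhill from the given $a$ leads to a strict local minimizer $a'\in(\frac13,1]$.

In both cases $p(a')\le0$. It remains to show that the steps $k\notin S_L$ are locked. We have $\Gamma w=\phi+(a'-\frac13)\Gamma\mathbf 1_L$.

If $z_k=1$, then $(\Gamma w)_k<(\Gamma w)_0$ by (6). Also $w_k\ge w_0$ and $P'(1)\le P'(a')$. Comparison with $p(a')$ gives $\partial_kF_\mu<0$.

If $z_k=-1$, then $(Hw)_k\ge-W$, because $\Gamma$ has positive entries. Hence $\partial_kF_\mu\ge-6W+\mu P'(-1)>0$. ∎

The next lemma fixes many fractional steps at once, in long blocks of equal sign.

**Lemma 5.** Let $z$ be a pattern of period $L$ and depth $W$. Let $r\ge1$ be an integer and $L'$ a power of four with $3rL<L'\le K$. There is a pattern $z'$ of period $L'$ and depth $W+r^2L$ with
$$
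E(z')\ge E(z)+Kr^2/81 .
$$
If $\mu\ge C_0r^2L$ and $a$ is small for $z$, a descent path leads from $z(a)$ to some $z'(a')$ with $a'$ small for $z'$.

*Proof.* Put $b=L'/L$, so that $b\equiv1\pmod3$. Between consecutive points of $S_{L'}$ lie $b-1$ points of $S_L$. Divide them, in the same way in each period, into $\lfloor(b-1)/(3r)\rfloor\ge b/(8r)$ consecutive groups of size $3r$, followed by groups of size $3$.

On a group of size $3q$, set $z'=1$ at the first $q$ and the last $q$ points, and $z'=-1$ at the middle $q$ points. Elsewhere set $z'=z$.

Let $d=z'-z$. Its partial sums $Y_i$ within a group rise to $2q/3$, fall to $-2q/3$, and return to $0$, with $Y_{3q-i}=-Y_i$. By (4), $\Gamma d$ has slope $-Y_i$ between the $i$th and $(i+1)$th points of the group. Outside the intervals spanned by the groups, it has one constant value. Inside, it lies below that value by at most $q^2L$. Hence $z'$ is a pattern of the stated depth.

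By (5), $d^\top\Gamma d=L\sum Y_i^2$, summed over all groups. A group of size $3r$ contributes at least $8r^3/27$ to $\sum Y_i^2$. Therefore
$$
Kr^2/27\le d^\top\Gamma d\le4Kr^2/9 .
$$
The vector $H(z-\frac13\mathbf 1)$ is constant on $S_L$, and $d$ has sum zero. Thus $E(z')-E(z)=d^\top Hd\ge Kr^2/81$.

Now put $a'=\frac13+b(a-\frac13)$, which is small for $z'$, and $y=z'(a')-z(a)$. The vector $y$ is supported on $S_L$ and has sum zero. So $F_\mu$ has zero derivative at $z(a)$ in the direction $y$.

By (6), the slopes of $\Gamma(y-d)$ are at most $\frac13$ in absolute value. By (5) and the triangle inequality,
$$
y^\top Hy\le y^\top\Gamma y\le K\bigl(\tfrac23r+\tfrac13\bigr)^2\le Kr^2.
$$
Moreover, $|y_k|\ge\frac13$ on $S_L\setminus S_{L'}$, so $\|y\|^2\ge K/(12L)$. Using Cauchy–Schwarz and $h^3E\le2$, we bound the second derivative along the open segment by
$$
2g\,y^\top Hy+4h^3(w^\top Hy)^2-\tfrac12\kappa\mu\|y\|^2\le14Kr^2-\frac{\kappa\mu K}{24L}<0 .
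$$
The segment is therefore a descent path. ∎

For a schedule, put $\mu_j=\lambda_j/(2h^2)$ and
$$
m_j=\min\{\max\{\mu_j,1\},K\},\qquad \rho_j=m_j/m_{j-1},\qquad R=8C_0^2 .
$$
We call $j$ a *jump* if $\rho_j\ge R$.

**Lemma 6.** Let $K\ge R$. Suppose that the regularizer is quadratic, or that no $\mu_j$ lies in $(1/C_0,R)$. There is a descent run of strict local minimizers whose last point $v^s$ satisfies
$$
E(v^s)\ge\frac K{324R}\sum_{\text{jumps }j}\rho_j .
$$
If $\mu_s\le K/C_0$, this point is not one-hot.

*Proof.* For a jump $j$, let $L_j$ be the least power of four that is at least $C_0m_{j-1}$. For a non-quadratic regularizer, take $L_j=1$ at the first jump instead. In all cases $L_j\le4C_0m_{j-1}<K$. We arrange that each jump is treated from a point $z(a)$ with $a$ small, where $z$ has period $L_j$ and depth at most $L_j$.

*Before the first jump.* For a non-quadratic regularizer, the earlier weights are at most $1/C_0$. We apply Lemma 4, part 1), to $z_1$ at each of them.

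For the quadratic regularizer, we follow $v(\mu)$. At the first jump $j$, we continue along this curve to $z_{L_j}$. By Lemma 2, this is a descent path, since $\mu_{j-1}\le(L_j-1)/3$ and $L_j\le\mu_j$.

If there is no jump, these instructions define the whole run.

*At a jump $j$.* Let $L'=L_{j'}$ if $j'$ is the next jump, and $L'=K$ if there is none. Put
$$
r=\Bigl\lfloor\sqrt{m_j/(2C_0L_j)}\Bigr\rfloor .
$$
The number under the root is at least $\rho_j/R\ge1$, so $r^2\ge\rho_j/(4R)$. Also,
$$
\min\{L',\mu_j\}\ge m_j\ge2C_0r^2L_j .
$$
Thus Lemma 5 applies. It gives a pattern of period $L'$ and depth at most $2r^2L_j\le m_j/C_0\le L'$. The value of $E$ at the pattern has increased by at least $K\rho_j/(324R)$.

*Until the next jump.* We finish stage $j$, and perform the later stages, by Lemma 4. Its depth condition holds because all these weights are at least $m_j$.

If a next jump $j'$ exists, these weights are at most $m_{j'-1}\le L'/C_0$. So part 1) applies and keeps $a$ small. After the last jump, we use part 1) while $C_0\mu_i\le K$, and part 2) afterwards. If a one-hot strict local minimizer is reached, we stay there. It remains a strict local minimizer for larger weights, because $\Pi\ge0$ vanishes there.

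Adding the increments and using (14) proves the bound. If $\mu_s\le K/C_0$, then either $v^s=v(\mu_s)$ or $v^s=z(a)$ with $a$ small. Neither point is one-hot. ∎

### D. Lower bound theorem

Finally, we combine the two constructions.

**Theorem 3.** Let $K$ be a power of four, and consider (2).

1. For the quadratic regularizer, there are absolute constants $c>0$ and $K_0$ with the following property. If $K\ge K_0$, every schedule, of any length $s$, has a descent run for $Q=e_5e_5^\top$ with loss at least
$$
c\,s(K^{1/s}-1)/K^2 .
$$
2. For any regularizer satisfying Assumption 1 and any fixed $s$, there are $c_s>0$ and $K_s$ with the following property. If $K\ge K_s$, every schedule of length $s$ has a descent run with loss at least $c_sK^{-2+1/s}$. Here the modes are labeled as in Section IV-C, and $Q=\eta e_5e_5^\top$ for some $\eta\in(0,1]$ depending on $K$ and the schedule.
3. In both cases, replace $Q$ by $Q+\epsilon I$, with $\epsilon>0$ sufficiently small for the given $K$ and schedule. Then there is a run whose loss is at least half the stated bound.

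*Proof.* 1) Consider the run $v(\mu_j)$ from Lemma 2 and the run from Lemma 6. We may assume that both end at one-hot points. Then $\mu_s\ge K$, so $\prod_j\rho_j=K$. Since $\rho-1\le\rho\ln\rho$,
$$
\sum_{j\text{ not a jump}}(\rho_j-1)\le R\ln K .
$$
By (12) and Lemma 6, one of the two runs ends with
$$
E\ge c'K\sum_{j=1}^s(\rho_j-1)\ge c'K\,s(K^{1/s}-1),
$$
where $c'>0$ is absolute. The last step is the inequality of arithmetic and geometric means. Since $s(K^{1/s}-1)\ge\ln K$, the claim follows from (9) for large $K$.

2\) Multiplying $Q$ by $\eta$ replaces $\mu_j$ by $\mu_j/\eta$ and multiplies the loss by $\eta$. For $\eta=(C_0R)^{-i}$, $i=0,\dots,s$, the intervals $(\eta/C_0,\eta R)$ are disjoint. One of them contains no $\mu_j$. Choose that $\eta$ and apply Lemma 6 to the rescaled weights.

If the run ends at a one-hot point, then $m_s\ge K/C_0$. Hence some $\rho_j$ is at least $(K/C_0)^{1/s}$. For large $K$ this index is a jump, and Lemma 6 and (9) give the bound.

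3\) The starting point $v^0=\frac13\mathbf 1$ still minimizes the perturbed cost, since $x_2,x_3,x_4$ vanish there. Each later point $v^j$ of the runs above is a strict local minimizer. Choose a closed ball on which it is the unique minimizer, and let $v^j_\epsilon$ minimize the perturbed objective on that ball. Then $v^j_\epsilon\to v^j$ as $\epsilon\to0$, so $v^j_\epsilon$ is a local minimizer for small $\epsilon$.

If $v^j\ne v^{j-1}$, the decrease at stage $j$ was strict, because the descent path ends at a strict local minimizer. It therefore persists. If $v^j=v^{j-1}$, then $v^{j-1}_\epsilon$ lies in the ball on which $v^j_\epsilon$ is minimal. Thus the perturbed points form a run.

For small $\epsilon$, its last point either is not one-hot or equals $v^s$. In the first case the loss is infinite. In the second, it differs from the original loss by $O(\epsilon)$. ∎

Theorems 1 and 3 together determine the order of $\mathcal L$.

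**Corollary 1.** Let $K$ range over sufficiently large powers of four. For the quadratic regularizer,
$$
\mathcal L(s,K)=\Theta\bigl(s(K^{1/s}-1)/K^2\bigr)
$$
uniformly in $s\ge1$, and so $\inf_s\mathcal L(s,K)=\Theta(K^{-2}\log K)$. For every regularizer satisfying Assumption 1 and every fixed $s$,
$$
\mathcal L(s,K)=\Theta\bigl(K^{-2+1/s}\bigr).
$$

## V. NUMERICAL EXAMPLE

We illustrate Theorem 2 by evaluating the closed forms above. The control $z_K(1)$ uses mode 1 at a step $k\ne0$ exactly when the exponent of $2$ in $k$ is even. This is the classical period-doubling sequence [10]. For $K=16$, the modes are
$$
1,1,2,1,\;1,1,2,1,\;2,1,2,1,\;1,1,2,1 .
$$
Sum-up rounding of the relaxed solution $u=(\frac23,\frac13)$ repeats the modes $1,2,1$, which gives a cyclic shift of $\hat v$. The table lists $E/K$ from (12) and (8). For both controls, this quantity is asymptotic to $K^2(J-1)/2$.

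| $K$ | Continuation with small increments | Sum-up rounding |
|---|---|---|
| $2^4$ | 0.852 | 0.633 |
| $2^{10}$ | 1.519 | 0.630 |
| $2^{20}$ | 2.630 | 0.630 |

Each split permanently fixes half of the remaining fractional steps, and each doubling of $K$ adds about $1/9$ to the continuation column. Thus sum-up rounding is more accurate on this system, although the guarantee of Theorem 1 for $s\ge2$ has a higher order than that of [8].

## VI. CONCLUSION

In this paper, we have determined the worst-case accuracy of discreteness-promoting regularization under warm-started local solves with increasing weights. On grids whose size is a large power of four, a fixed number $s$ of solves gives order exactly $2-1/s$ for every regularizer satisfying Assumption 1. For the quadratic regularizer, no number of solves improves on $h^2\log(1/h)$, even when the relaxed problem is convex.

Our bounds count local solves and do not measure the work within each solve. Open questions include lower bounds for other grid sizes, and whether a non-quadratic regularizer or a non-monotone schedule can remove the logarithm.
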